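# A Short Proof of Bootstrap Consistency for the Mean under Finite Variance

Claude

*Autonomous unpublished manuscript*

For independent, identically distributed observations with finite positive variance, Bickel and Freedman showed that almost surely the bootstrap mean is asymptotically normal and the bootstrap standard deviation is consistent, however the sample and resample sizes tend to infinity. Both conclusions are derived here from one exact identity, using the strong law and Lévy's continuity theorem. The argument also covers random vectors with finite second moments.

*AMS subject classifications.* Primary 62E20; secondary 62G09, 60F05.

*Key words and phrases.* Bootstrap, resampling, square bias.

**1. Introduction.** Bickel and Freedman (1981, Theorem 2.1) justified the bootstrap of Efron (1979) for means and $t$-statistics, when the observations are independent and identically distributed with finite positive variance. Their theorem has two parts: a central limit theorem for the resample mean, and a weak law for the resample standard deviation. Both hold almost surely, with no relation required between the sample size $n$ and the resample size $m$. The original proof compares the resample with an ordinary sample by means of two Mallows metrics. The other standard approach gets the first part from the Lindeberg–Feller theorem, and needs a further argument for the second.

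In Section 2, the whole theorem is proved by drawing one extra observation from the data, with probability proportional to its squared deviation from the sample mean. The two parts then become two cases of one formula. No metric, coupling or remainder estimate is needed, and no central limit theorem is assumed. The same section treats vectors. Section 3 shows by example why a shortcut available for $m=n$ does not give the full theorem. Section 4 compares the proof with earlier ones, and Section 5 states the standard facts used. Bickel and Freedman's results on von Mises functionals and on the empirical and quantile processes are not considered.

The weighting device goes back to Kolmogorov (1932), and Goldstein (2009) uses a close relative of it to prove the Lindeberg–Feller theorem. Details are in Section 4.

**2. Bootstrapping the mean.** Write $\mu_n$ and $s_n^2$ for the mean and variance of the empirical distribution of $X_1,\dots,X_n$:

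$$\mu_n=\frac1n\sum_{j=1}^n X_j,\qquad s_n^2=\frac1n\sum_{j=1}^n (X_j-\mu_n)^2 .$$

The resample $X_1^*,\dots,X_m^*$ consists of $m$ independent draws from that distribution. Its mean and variance are

$$\mu_m^*=\frac1m\sum_{j=1}^m X_j^*,\qquad s_m^{*2}=\frac1m\sum_{j=1}^m (X_j^*-\mu_m^*)^2 .$$

Probability and expectation with the data held fixed are denoted by $P^*$ and $E^*$, and $I$ denotes an indicator.

The difficulty is that $m$ and $n$ vary at once. The proof separates them. It reduces everything to a single ratio, whose numerator depends only on $n$ and is bounded in probability, and whose denominator is $\sqrt m$. Such a ratio tends to 0 whatever the relative sizes of $m$ and $n$.

THEOREM 2.1 (Bickel and Freedman). *Let $X_1,X_2,\dots$ be independent and identically distributed, with mean $\mu$ and variance $\sigma^2$, where $0<\sigma^2<\infty$. For almost every data sequence, as $\min(m,n)\to\infty$:*

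(a) *the $P^*$-law of $\sqrt m(\mu_m^*-\mu_n)$ tends weakly to $N(0,\sigma^2)$;*

(b) *$P^*\{|s_m^*-\sigma|>\epsilon\}\to0$ for every $\epsilon>0$.*

PROOF. By the strong law, almost every data sequence satisfies the countably many relations

$$\frac1n\sum_{j=1}^n X_j^r\,I(|X_j|\ge k)\to E\{X_1^r\,I(|X_1|\ge k)\},\qquad r=0,1,2;\quad k=0,1,2,\dots \tag{2.1}$$

Fix such a sequence. The case $k=0$ gives $\mu_n\to\mu$ and $s_n\to\sigma$, so we may suppose $s_n>0$.

Choose an index $j\le n$ with probability $(X_j-\mu_n)^2/(ns_n^2)$, and let $Z_n$ be the corresponding observation. Expanding the square and using (2.1),

$$P^*\{|Z_n|\ge k\}=\frac1{ns_n^2}\sum_{j=1}^n (X_j-\mu_n)^2I(|X_j|\ge k)\to\frac1{\sigma^2}E\{(X_1-\mu)^2I(|X_1|\ge k)\}.$$

The limit tends to 0 as $k\to\infty$. Thus $Z_n$ is bounded in probability, and

$$(Z_n-\mu_n)/\sqrt m\to0\quad\text{in $P^*$-probability.} \tag{2.2}$$

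Now let $f$ be a bounded, twice continuously differentiable complex function on the line, with $f(0)=1$. Define $g$ by

$$f(z)=1+f'(0)z+z^2g(z),\qquad g(0)=\tfrac12f''(0).$$

Then $g$ is continuous and vanishes at $\pm\infty$, so it is bounded. Put $Y_j=(X_j^*-\mu_n)/\sqrt m$. These variables are independent and identically distributed under $P^*$, with mean 0. So $E^*f(Y_j)=1+E^*\{Y_j^2g(Y_j)\}$, and the definition of $Z_n$ gives the identity

$$E^*\prod_{j=1}^m f(Y_j)=\left\{1+\frac{s_n^2}{m}\,E^*g\!\left(\frac{Z_n-\mu_n}{\sqrt m}\right)\right\}^m. \tag{2.3}$$

By (2.2), the expectation on the right tends to $g(0)$. Hence

$$E^*\prod_{j=1}^m f(Y_j)\to\exp\{\tfrac12\sigma^2f''(0)\}. \tag{2.4}$$

*Part a.* Take $f(z)=e^{itz}$ in (2.4). The characteristic function of $\sum Y_j=\sqrt m(\mu_m^*-\mu_n)$ tends to $e^{-\sigma^2t^2/2}$, and the continuity theorem gives (a).

*Part b.* Take $f(z)=e^{itz^2}$. The characteristic function of $\sum Y_j^2$ tends to $e^{it\sigma^2}$, so $\sum Y_j^2\to\sigma^2$ in $P^*$-probability. Finally,

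$$s_m^{*2}=\sum Y_j^2-\frac1m\Big(\sum Y_j\Big)^2,$$

and the last term tends to 0 in $P^*$-probability by (a). □

Together, (a) and (b) show that the bootstrap $t$-statistic $\sqrt m(\mu_m^*-\mu_n)/s_m^*$ is asymptotically standard normal. The exceptional null set is the one in (2.1), so it does not depend on how $m$ and $n$ grow.

The vector version, Theorem 2.2 of Bickel and Freedman, needs no new idea. Below, vectors are columns, $\|\cdot\|$ is the Euclidean norm, and empirical covariance matrices have divisor $n$ or $m$.

THEOREM 2.2 (Bickel and Freedman). *Let $X_1,X_2,\dots$ be independent and identically distributed in $R^d$, with $E\|X_1\|^2<\infty$ and covariance matrix $V$, possibly singular. For almost every data sequence, as $\min(m,n)\to\infty$:*

(a) *the $P^*$-law of $\sqrt m(\mu_m^*-\mu_n)$ tends weakly to $N(0,V)$;*

(b) *the empirical covariance matrix of the resample tends to $V$ in $P^*$-probability.*

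PROOF. If $V=0$, the observations are almost surely all equal and the result is trivial. Otherwise, fix a data sequence satisfying (2.1), with $|X_j|$ replaced by $\|X_j\|$ and the powers $X_j^r$ by the monomials of degree at most 2 in the coordinates of $X_j$. The empirical covariance matrix $V_n$ of the data then tends to $V$. Draw $Z_n$ from the data with probabilities $\|X_j-\mu_n\|^2/(n\operatorname{tr}V_n)$. Expanding the square gives (2.2) as before.

Let $f$ be bounded and twice continuously differentiable on $R^d$, with value 1, gradient $c$ and Hessian $H$ at the origin. Define $g$ by

$$f(z)=1+c^Tz+\tfrac12z^THz+\|z\|^2g(z),\qquad g(0)=0.$$

Then $g$ is continuous by Taylor's theorem, and it is bounded because $f$ is. With $Y_j$ as before,

$$E^*\prod_{j=1}^m f(Y_j)=\left\{1+\frac{\operatorname{tr}(HV_n)}{2m}+\frac{\operatorname{tr}V_n}{m}\,E^*g\!\left(\frac{Z_n-\mu_n}{\sqrt m}\right)\right\}^m\to\exp\{\tfrac12\operatorname{tr}(HV)\}.$$

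For $f(z)=\exp(it^Tz)$ the limit is $\exp(-\tfrac12t^TVt)$, which proves (a). For $f(z)=\exp(itz_pz_q)$, where $t$ is real and $z_p,z_q$ are coordinates of $z$, the limit is $\exp(itV_{pq})$. So $\sum Y_jY_j^T\to V$ in $P^*$-probability. The covariance matrix of the resample is $\sum Y_jY_j^T-m^{-1}(\sum Y_j)(\sum Y_j)^T$, and (b) follows from (a). □

**3. A counter-example.** When $m=n$, relation (2.2) is immediate from $\mu_n\to\mu$ and $\max_{j\le n}|X_j|=o(\sqrt n)$. It is tempting to use only these facts and $s_n\to\sigma$, and to drop the cases $k\ge1$ of (2.1). For general $m$, that is not enough.

Consider the fixed sequence with $X_j=\sqrt{2\ell}$ if $j=\ell^2$ for a positive integer $\ell$, and $X_j=0$ otherwise. Let $L$ be the integer part of $\sqrt n$. Then

$$0\le\mu_n\le\sqrt2\,n^{-1/4},\qquad \frac1n\sum_{j=1}^nX_j^2=\frac{L(L+1)}n\to1,\qquad \max_{j\le n}X_j=\sqrt{2L}=o(\sqrt n).$$

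So all three facts hold, with $\mu=0$ and $\sigma=1$.

Now let $m\to\infty$ with $m=o(\sqrt n)$. The chance that the resample contains a nonzero value is at most $mL/n$, which tends to 0. When it contains none, $s_m^*=0$ and $\sqrt m(\mu_m^*-\mu_n)=-\sqrt m\,\mu_n\to0$. Both conclusions of Theorem 2.1 fail along this sequence.

**4. Other work.** The proof of Bickel and Freedman (1981) rests on a characterization of convergence in the Mallows metrics $d_1$ and $d_2$, and on inequalities for sums in each metric (their Lemmas 8.3, 8.6 and 8.7). On the line it can be shortened by coupling through quantile functions. One must then prove that the empirical quantile function converges in $L_2$, and still appeal to the classical central limit theorem and law of large numbers. The proof in Section 2 has no such comparison step. Its calculation (2.3)–(2.4) is no longer than the usual proof of the classical central limit theorem.

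The shortest earlier argument known to me verifies Lindeberg's condition. For part (a) with $m=n$, see Singh (1981) and van der Vaart (1998, Theorem 23.4); Ferger (2026) gives a recent account for vectors. The verification by fixed cutoffs extends to arbitrary $m$, and the first step of Section 2 is a form of it. Indeed, (2.2) is exactly Lindeberg's condition, because

$$\sum_{j=1}^mE^*\{Y_j^2I(|Y_j|\ge\epsilon)\}=s_n^2\,P^*\{|Z_n-\mu_n|\ge\epsilon\sqrt m\}.$$

The saving comes afterwards. That approach goes on to cite the Lindeberg–Feller theorem for (a), and needs a weak law for triangular arrays, or a similar argument, for (b). Here both are replaced by the identity (2.3), which is proved in full.

The ingredients of (2.3) are old. Dividing $e^{itz}-1-itz$ by $z^2$ and moving the factor $z^2$ into the measure is the device behind Kolmogorov's (1932) representation of infinitely divisible laws with finite variance; see Billingsley (1995, Section 28). The law of $Z_n-\mu_n$ is the square-bias transform of the centered empirical distribution, in the terminology of Goldstein (2007) and Shevtsova (2012). Goldstein (2009) restates Lindeberg's condition as the convergence to 0 in probability of a zero-biased summand, and proceeds by Stein's method. Logan, Mallows, Rice and Shepp (1973) treat sums and sums of squares together by characteristic functions. The contribution here is only the arrangement of these ideas into one short proof of both parts of the bootstrap theorem, which I have not seen elsewhere.

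For arbitrary resample sizes when the variance may be infinite, see Arcones and Giné (1989). Csörgő and Rosalsky (2003) survey limit laws for bootstrapped sums.

**5. Mathematical appendix.** Two standard theorems were used; see Billingsley (1995, Sections 22, 26 and 29).

*The strong law.* If $\xi_1,\xi_2,\dots$ are independent and identically distributed with $E|\xi_1|<\infty$, then $n^{-1}\sum_{j=1}^n\xi_j\to E\xi_1$ almost surely.

*The continuity theorem.* If the characteristic functions of a sequence of laws on $R^d$ converge pointwise to the characteristic function of a law $\pi$, then the laws converge weakly to $\pi$. When $\pi$ is a point mass, this is convergence in probability.

The passage from (2.3) to (2.4) uses two elementary facts. First, if $g$ is bounded and continuous and $W_\ell\to0$ in probability, then $Eg(W_\ell)\to g(0)$. Second, if complex numbers $c_\ell$ tend to $c$ and integers $m_\ell$ tend to infinity, then $(1+c_\ell/m_\ell)^{m_\ell}\to e^c$. To obtain limits as $\min(m,n)\to\infty$, apply these facts and the continuity theorem along an arbitrary sequence $(m_\ell,n_\ell)$ with both coordinates tending to infinity.
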